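\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\clb}{\underline{c}}
\newcommand{\cF}{\underline{c}_{\mathcal{F}}}
\newcommand{\cP}{c_{T}^{\mathcal{P}}}
\newcommand{\pF}{\wp_{\mathcal{F}}}

\begin{document}

\title{A Short Proof of a Corrected Cost Bound\\ for Proactive Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network that knows the statistics of its demands and channels can lower its cost by serving requests in advance. Muppirisetty, Tadrous, Eryilmaz and Wymeersch stated that a finite convex program bounds this cost from below, and that a look-up policy attains the bound as the service window grows. We show that one constraint of their program must be corrected, and we give a short proof of the corrected theorem for convex nondecreasing costs and finite-valued demands and channels that are independent across slots, with periodic statistics. The lower bound follows from one conservation inequality and one use of Jensen's inequality. Its attainment follows from a variance estimate. We also deduce the original statement whenever the correction leaves the value of the program unchanged, and show that it fails otherwise.
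\end{abstract}

\section{Introduction}

Serving a request before it is made lets a wireless network move traffic into slots where the load is light or the channel is strong. Service is wasted if the request never arrives, and content stays fresh only for a window of $T$ slots. It is therefore natural to ask how low the average cost can be, and whether a simple scheduler comes close to that value.

Proactive service of predictable demand was studied in \cite{TEG11}. For cyclo-stationary demand and a one-slot window, \cite{TEG13} reduced the choice of static downloads to a program over one period. Fading channels were considered in \cite{Girgis,Somuyiwa}. The approach of proving a lower bound and matching it as the window grows was developed for uncertain demand in \cite{TE16}, and extended to time-invariant random channels in \cite{MTEW15}. The closest work to ours is \cite{MTEW18}, which treats channel statistics of period $Q$. Its main result consists of a lower bound (Theorem~4 there) and the asymptotic optimality of a look-up policy (Theorem~6). Its Theorems~1 and~3 are the case $Q=1$.

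The lower-bound argument in \cite{MTEW18} applies Jensen's inequality over the randomness and over time, moves upper and lower limits through the cost, and follows the service at each lag between each pair of positions in the period. Attainment is argued for $Q=1$ by state counts, the strong law of large numbers and bounded convergence; the proof for general $Q$ is omitted. Moreover, the program caps each variable at the size $S$ of one request. This cap does not follow from the model, and with it the result is false in general. Our contributions are the following.
\begin{itemize}
\item We replace the cap by the constraint that the model implies, and prove the lower bound for every $Q$, every $T$ and every causal policy. We assume a convex nondecreasing cost, finitely many states, and independence across slots, as the proofs in \cite{MTEW18} do. The simplification is to ignore which slot serves which: it is enough that the total service received is at most the total sent. No lags are tracked and no limits are exchanged.
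\item Under the same assumptions, a variance estimate shows that the look-up policy for the corrected program, stopped when a request is complete, is within $O(T^{-1/2})$ of optimal.
\item We determine what remains true with the cap. The statements of \cite{MTEW18} hold as printed exactly when the cap does not change the optimal value. They also hold if a matching cap is imposed on the policies. Without either condition, they fail already for one user.
\end{itemize}

The look-up policy and the use of conditional averages with Jensen's inequality are taken from \cite{MTEW15,MTEW18}. Comparing causal policies with rules that depend only on the current state is standard in network optimization \cite{Neely}. Sampling a uniformly random slot is the time-sharing device of information theory \cite{CT}, and the product formula in our proof is the usual independent coupling of two marginals.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:main} states the bound and the policy. Section~\ref{sec:example} works out the counterexample, and Section~\ref{sec:concl} concludes. The whole proof of the corrected theorem is in Appendices~\ref{app:lower} and~\ref{app:upper}.

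\subsubsection*{Notation}

Bold symbols denote vectors with one entry per user, and $\mathbf{1}$ is the all-ones vector. Inequalities involving vectors are entrywise. We write $\E$ for expectation and $[a_n]_{n=1}^{N}$ for the vector with entries $a_n$.

\section{System Model}\label{sec:model}

A provider serves $N$ users in slots $t=0,1,\ldots$, and each request needs $S>0$ units of service.

\subsection{Demand and channel statistics}

Slot $t$ has a \emph{phase} $s_t=t\bmod Q$ in $\mathcal{Q}=\{0,\ldots,Q-1\}$, a demand vector $\mathbf{d}_t\in\{0,1\}^N$, and a channel vector $\mathbf{g}_t$ from a finite set. Its \emph{state} is $Z_t=(s_t,\mathbf{d}_t,\mathbf{g}_t)$. The states are independent across slots,\footnote{In \cite{MTEW18}, independence over time is stated for the demands. For the channels it is used in the proofs, which take past controls to be independent of the current channel.} and the law of $Z_t$ depends only on $s_t$. Within a slot, any correlation among users, demands and channels is allowed.

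Let $Z=(s,\mathbf{d},\mathbf{g})$ be distributed as the state of a slot drawn uniformly from one period, and let $\mathcal{Z}$ be its support. In the notation of \cite{MTEW18}, its law is $P_{\mathrm{s}}(s)P_d(\mathcal{B})P_c(\mathbf{g}|s)$, where $\mathcal{B}=\{n:d_n=1\}$.

\subsection{Cost function}

A load $\mathbf{L}\in\mathbb{R}_+^N$ costs $C_d(\mathbf{L};\mathbf{g})\in[0,\infty)$, where $C_d$ is convex and nondecreasing in $\mathbf{L}$. Such a cost is Lipschitz on each box $[0,R]^N$ in the maximum norm, with constant $K_R=\max_{\mathbf{g}}C_d(2R\mathbf{1};\mathbf{g})/R$. Indeed, if $\mathbf{L}$ and $\mathbf{L}'$ lie in the box at distance $\eta$, then
\begin{align*}
C_d(\mathbf{L}';\mathbf{g})&\le C_d(\mathbf{L}+\eta\mathbf{1};\mathbf{g})\\
&\le(1-\tfrac{\eta}{R})C_d(\mathbf{L};\mathbf{g})+\tfrac{\eta}{R}C_d(\mathbf{L}+R\mathbf{1};\mathbf{g})\\
&\le C_d(\mathbf{L};\mathbf{g})+K_R\eta .
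\end{align*}

In slot $t$, a \emph{policy} sends $\mathbf{u}_t(\tau)\ge0$ toward the possible requests of slot $t+\tau$, for $1\le\tau\le T$. Its choice may depend on $Z_0,\ldots,Z_t$ and on private randomness independent of the states. Nothing is sent before slot $0$. The proactive service \emph{received for} slot $t$ and \emph{sent in} slot $t$ are
\[
\mathbf{x}_t=\sum_{\tau=1}^{T}\mathbf{u}_{t-\tau}(\tau),\qquad
\mathbf{y}_t=\sum_{\tau=1}^{T}\mathbf{u}_t(\tau),
\]
and the policy must keep $\mathbf{x}_t\le S\mathbf{1}$. Slot $t$ costs $\Phi(Z_t,\mathbf{x}_t,\mathbf{y}_t)$, where for $z=(s,\mathbf{d},\mathbf{g})$,
\[
\Phi(z,\mathbf{x},\mathbf{y})=C_d\bigl([d_n(S-x_n)+y_n]_{n=1}^{N};\mathbf{g}\bigr).
\]
The function $\Phi$ is convex in $(\mathbf{x},\mathbf{y})$ and nondecreasing in $\mathbf{y}$. The average cost over $H$ slots is
\[
J_H=\frac1H\sum_{t=0}^{H-1}\E\,\Phi(Z_t,\mathbf{x}_t,\mathbf{y}_t).
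\]
The \emph{long-run cost} of the policy is $\limsup_{H\to\infty}J_H$, and $\cP$ denotes its infimum over all policies with window $T$.

\section{Proactive Service with Periodic Statistics}\label{sec:main}

The assumptions of Section~\ref{sec:model} apply throughout. Time-invariant statistics are the case $Q=1$ and need no separate treatment.

\subsection{Lower bound and asymptotically optimal policy}

A \emph{table} is a map $\bmu:\mathcal{Z}\times\mathcal{Q}\to\mathbb{R}_+^N$. The entry $\bmu(z,r)$ sets the rate of service from state $z$ toward slots of phase $r$. The two marginals
\[
\bar{\bmu}(r)=\E\,\bmu(Z,r),\qquad
\hat{\bmu}(z)=\frac1Q\sum_{r\in\mathcal{Q}}\bmu(z,r)
\]
play the roles of received and sent service. We call the table \emph{feasible} if $\bar{\bmu}(r)\le S\mathbf{1}$ for all $r$, and then define
\[
F(\bmu)=\E\,\Phi\bigl(Z,\bar{\bmu}(s),\hat{\bmu}(Z)\bigr).
\]
This is the objective of \cite[Theorem~4]{MTEW18}. It is convex and continuous. The feasible set is convex and compact, since feasibility gives $\mu_n(z,r)\le S/\Pr(Z=z)$. Hence $F$ has a minimizer.

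\begin{thm}\label{thm:lower}
For every window $T\ge1$,
\begin{equation}\label{eq:program}
\cP\ \ge\ \clb:=\min\{F(\bmu):\bmu\text{ feasible}\}.
\end{equation}
In fact, every policy has $J_H\ge\clb$ whenever $H$ is a positive multiple of $Q$.
\end{thm}
\begin{IEEEproof}
The argument is in Appendix~\ref{app:lower}.
\end{IEEEproof}

\subsubsection*{Remark}

The objective depends on a table only through its marginals, and any two nonnegative marginals with the same mean are those of a product table. This is why the proof need not record where service is sent.

We next turn a table into a scheduler.

\begin{defn}[Policy $\wp_{\bmu}$]
Let $\bmu$ be a feasible table. In slot $t$, for each user $n$ and $1\le\tau\le T$, send toward slot $t+\tau$ the amount $\mu_n(Z_t,s_{t+\tau})/T$, or the unserved part of that slot's $S$ units if this is smaller.
\end{defn}

If all entries of $\bmu$ are at most $S$, no amount is ever cut, and this is the rule of \cite[Definition~5]{MTEW18}.

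\begin{thm}\label{thm:upper}
Let $\bmu$ be a feasible table with entries at most $M$, let $c_T^{\bmu}$ be the long-run cost of $\wp_{\bmu}$, and put
\[
\varepsilon_T=K_{S+M}\,NM\Bigl(\frac{1}{\sqrt T}+\frac{2Q}{T}\Bigr).
\]
Then $c_T^{\bmu}\le F(\bmu)+\varepsilon_T$ for every $T\ge1$. If $M\le S$, then also $c_T^{\bmu}\ge F(\bmu)-\varepsilon_T$. In particular, for any minimizer $\bmu$ in \eqref{eq:program},
\begin{equation}\label{eq:sandwich}
\clb\le\cP\le c_T^{\bmu}\le\clb+\varepsilon_T ,
\end{equation}
so $|c_T^{\bmu}-\cP|\to0$ as $T\to\infty$.
\end{thm}
\begin{IEEEproof}
The argument is in Appendix~\ref{app:upper}.
\end{IEEEproof}

\subsection{The capped program}

The program printed in \cite{MTEW18} is\footnote{The display in \cite[Theorem~1]{MTEW18} lacks the factor $d_n$, which is present in its proof and in Theorem~4. We include it. Our counterexample has $d_n=1$ throughout and applies to both readings.}
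\[
\cF=\min\{F(\bmu):0\le\mu_n(z,r)\le S\text{ for all }n,z,r\}.
\]
These tables are feasible, so $\cF\ge\clb$. The policy $\pF$ of \cite{MTEW18} is $\wp_{\bmu}$ for a minimizer $\bmu$ of this capped program. Write $c_T^{\pF}$ for its long-run cost. Items (ii) and (iii) below are Theorems~4 and~6 of \cite{MTEW18}.

\begin{cor}\label{cor:printed}
The following are equivalent:
\begin{itemize}
\item[(i)] $\cF=\clb$;
\item[(ii)] $\cP\ge\cF$ for every positive multiple $T$ of $Q$;
\item[(iii)] $|c_T^{\pF}-\cP|\to0$ as $T\to\infty$.
\end{itemize}
They hold if some minimizer of the capped program has all its entries strictly below $S$.
\end{cor}
\begin{IEEEproof}
Theorems~\ref{thm:lower} and~\ref{thm:upper} give $\cP\ge\clb$, $\cP\to\clb$ and $c_T^{\pF}\to\cF$. Together with $\cF\ge\clb$, these yield the equivalences. A capped minimizer with all entries below $S$ is a local minimizer in \eqref{eq:program}, and so a global one by convexity.
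\end{IEEEproof}

One can also keep the cap and restrict the policies instead. Call a policy \emph{capped} if, in each slot and for each phase $r$, it sends each user at most $S/Q$ in total toward slots of phase $r$. For $Q=1$ this means $\mathbf{y}_t\le S\mathbf{1}$.

\begin{prop}\label{prop:capped}
Let $c_T^{\mathrm{cap}}$ be the infimum of the long-run cost over capped policies with window $T$. Then $c_T^{\mathrm{cap}}\ge\cF$ for every $T\ge1$, and $|c_T^{\pF}-c_T^{\mathrm{cap}}|\to0$ as $T\to\infty$.
\end{prop}
\begin{IEEEproof}
The argument is in Appendix~\ref{app:capped}.
\end{IEEEproof}

\section{Numerical Example and Discussion}\label{sec:example}

Take $N=Q=S=1$, a request in every slot, and $C_d(L;g)=L^2/g$. Let the channel equal $1$ (bad) or $G>1$ (good) with equal probability, independently across slots. This instance meets all the assumptions of \cite{MTEW18}, including strict convexity.

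\subsection{Impact of the cap on the bound}

A table is a pair $(\mu_{\mathrm{bad}},\mu_{\mathrm{good}})$. With $\delta=(\mu_{\mathrm{good}}-\mu_{\mathrm{bad}})/2$, its cost is
\[
F=\frac{(1-\delta)^2}{2}+\frac{(1+\delta)^2}{2G},
\]
which is least at $\delta=(G-1)/(G+1)$. Feasible tables give exactly the range $|\delta|\le1$, and capped tables the range $|\delta|\le1/2$. The two programs therefore agree for $G\le3$. For $G>3$,
\[
\clb=\frac{2}{G+1}<\frac18+\frac{9}{8G}=\cF ,
\]
so both (ii) and (iii) of Corollary~\ref{cor:printed} fail.

\subsection{A policy that beats the capped bound}

The failure of (ii) can be checked without our theorems. Let $G=256$ and $T=3$. In a good slot, complete the requests of the next three slots. In a bad slot, send nothing ahead. For $t\ge3$, a bad slot has load $1$ if the three preceding slots were also bad, and load $0$ otherwise. A good slot has load at most $4$. Thus
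\[
c_3^{\mathcal{P}}\le\frac1{16}+\frac12\cdot\frac{4^2}{256}=\frac{3}{32}<\frac18<\cF .
\]

The model limits the service received for a slot, but a single good slot may serve several future requests. The cap is asserted at the end of \cite[Appendix~C]{MTEW18} for a variable defined as $T$ times an averaged control. Bounding each control by $S$ bounds that variable only by $TS$.

\section{Conclusions}\label{sec:concl}

For convex nondecreasing costs and independent finite-valued states with periodic statistics, the optimal proactive cost is at least $\clb$ and exceeds it by $O(T^{-1/2})$. The proof needs only conservation of service, Jensen's inequality and the variance of an average. The capped value of \cite{MTEW18} is the corresponding limit for capped policies, and it can be strictly larger.

\appendices

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Fix a policy and a positive multiple $H$ of $Q$. Draw $\theta$ uniformly from $\{0,\ldots,H-1\}$, independently of everything else, so that $Z_\theta$ has the law of $Z$. The vector $\mathbf{x}_t$ is decided before slot $t$ and is therefore independent of $Z_t$. Since all slots of one phase have the same state law, for $z\in\mathcal{Z}$ of phase $r$ we get
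\[
\E[\mathbf{x}_\theta\mid Z_\theta=z]=\frac QH\sum_{t<H:\,s_t=r}\E\,\mathbf{x}_t=:\mathbf{a}(r).
\]
Put $\mathbf{b}(z)=\E[\mathbf{y}_\theta\mid Z_\theta=z]$. Jensen's inequality, given $Z_\theta$, yields
\begin{equation}\label{eq:jensen}
J_H=\E\,\Phi(Z_\theta,\mathbf{x}_\theta,\mathbf{y}_\theta)\ge\E\,\Phi\bigl(Z,\mathbf{a}(s),\mathbf{b}(Z)\bigr).
\end{equation}

All service received for slots before $H$ was sent before $H$. Hence $\sum_{t<H}\mathbf{x}_t\le\sum_{t<H}\mathbf{y}_t$, and so $\E\,\mathbf{a}(s)\le\E\,\mathbf{b}(Z)$. Define the product table
\[
\mu_n(z,r)=\frac{a_n(r)\,b_n(z)}{\E\,b_n(Z)} .
\]
If the denominator is zero, then $a_n\equiv0$ and we set $\mu_n\equiv0$. This table has $\bar{\bmu}=\mathbf{a}\le S\mathbf{1}$ and $\hat{\bmu}\le\mathbf{b}$. It is therefore feasible, and since $\Phi$ is nondecreasing in $\mathbf{y}$, \eqref{eq:jensen} gives $J_H\ge F(\bmu)\ge\clb$. This holds for arbitrarily large $H$, so $\cP\ge\clb$.\hfill\IEEEQED

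\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

For $t\ge T$, the amounts prescribed by the table before any cut are
\[
\mathbf{X}_t=\frac1T\sum_{\tau=1}^{T}\bmu(Z_{t-\tau},s_t),\quad
\mathbf{Y}_t=\frac1T\sum_{\tau=1}^{T}\bmu(Z_t,s_{t+\tau}).
\]
The policy has $x_{n,t}=\min\{X_{n,t},S\}$ and $\mathbf{y}_t\le\mathbf{Y}_t$, with $\mathbf{y}_t=\mathbf{Y}_t$ if $M\le S$.

An average of $T$ consecutive terms of a $Q$-periodic sequence in $[0,M]$ is within $MQ/T$ of the mean over a period, because fewer than $Q$ terms remain after removing full periods. Consequently
\[
|Y_{n,t}-\hat\mu_n(Z_t)|\le\frac{MQ}{T},\quad
|\E X_{n,t}-\bar\mu_n(s_t)|\le\frac{MQ}{T}.
\]
Also, $X_{n,t}$ is an average of $T$ independent variables in $[0,M]$, so its variance is at most $M^2/T$. Since $\bar\mu_n(s_t)\le S$,
\[
\E|x_{n,t}-\bar\mu_n(s_t)|\le\E|X_{n,t}-\bar\mu_n(s_t)|\le\frac{M}{\sqrt T}+\frac{MQ}{T}.
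\]
The loads associated with $(\mathbf{x}_t,\mathbf{Y}_t)$ and with $(\bar{\bmu}(s_t),\hat{\bmu}(Z_t))$ lie in $[0,S+M]^N$. Summing the errors over the users and using the Lipschitz constant $K_{S+M}$ gives
\[
\bigl|\E\,\Phi(Z_t,\mathbf{x}_t,\mathbf{Y}_t)-\E\,\Phi\bigl(Z_t,\bar{\bmu}(s_t),\hat{\bmu}(Z_t)\bigr)\bigr|\le\varepsilon_T .
\]
The first expectation is at least the expected cost of slot $t$, with equality if $M\le S$. The second is $Q$-periodic in $t$ with mean $F(\bmu)$. The first $T$ slots do not affect the long-run cost, so averaging over $t$ proves both bounds on $c_T^{\bmu}$. Theorem~\ref{thm:lower} then gives \eqref{eq:sandwich}.\hfill\IEEEQED

\section{Proof of Proposition \ref{prop:capped}}\label{app:capped}

Take a capped policy, with $H$, $\theta$, $\mathbf{a}$ and $\mathbf{b}$ as in Appendix~\ref{app:lower}. Let $\mathbf{w}_t(r)$ be the service sent in slot $t$ toward slots of phase $r$ that precede $H$. The table
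\[
\bmu(z,r)=Q\,\E[\mathbf{w}_\theta(r)\mid Z_\theta=z]
\]
has entries in $[0,S]$ and satisfies $\hat{\bmu}\le\mathbf{b}$. It also satisfies $\bar{\bmu}=\mathbf{a}$, because $\sum_{t<H}\mathbf{w}_t(r)=\sum_{t<H:\,s_t=r}\mathbf{x}_t$. By \eqref{eq:jensen}, $J_H\ge F(\bmu)\ge\cF$, and so $c_T^{\mathrm{cap}}\ge\cF$.

For $T\ge Q$, let $T'=Q\lfloor T/Q\rfloor$. The policy $\pF$ with window $T'$ is capped, since it sends at most $S/T'$ toward each of $T'/Q$ slots of any phase. It is also allowed under window $T$. Hence $\cF\le c_T^{\mathrm{cap}}\le c_{T'}^{\pF}$. By Theorem~\ref{thm:upper}, both $c_T^{\mathrm{cap}}$ and $c_T^{\pF}$ tend to $\cF$.\hfill\IEEEQED

\end{document}
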